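# On pseudovalues in nonparametric median regression without smoothness of the noise density

Claude

*Autonomous unpublished manuscript*

**Summary.** Pseudovalues turn median regression data into data to which linear smoothers can be applied. Belitser constructed them in dimension one, for Lipschitz noise densities with a common value at zero. We ask how much survives if the independent noises only have median zero and densities bounded above and below near zero. The design is quasi-uniform in $[0,1]^d$, and the density bounds and a bound on the signal are known.

We construct one set of pseudovalues on which smooth kernel estimators, of the usual order and bandwidth, attain the pointwise rate $n^{-\alpha/(2\alpha+d)}$ for every Hölder smoothness $\alpha>0$, with no logarithmic loss. On an equidistant one-dimensional design the construction can be made causal.

We also show where such a reduction fails. Take a grid in dimension $d\ge3$, smoothness $1/2<\alpha<(d-1)/2$, and signals that are constant along one direction. However $n$ pseudovalues are computed without knowing that direction, linear estimators based on them lose a power of $\log n$ in maximal squared risk, even if their weights depend on the direction. Finally, without the common value at zero, an expansion of Belitser's martingale type cannot have a remainder of minimax order for two smoothness classes at once.

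*AMS subject classifications.* Primary: 62G08, 62G35; secondary: 62C20.

*Key words and phrases:* linear smoother, lower bound, nonparametric median, pseudovalues.

## 1 Introduction

We observe
$$X_k=\theta(x_k)+\xi_k,\qquad k=1,\dots,n, \tag{1}$$
where $x_k\in[0,1]^d$ and $|\theta|\le H$. The noises are independent, with unknown and possibly different densities $f_k$. Our standing assumptions are:

**P1.** $\int_{-\infty}^0f_k=1/2$.

**P2.** $0<p\le f_k(t)\le M$ for $|t|\le\delta$.

No moments are required. The design satisfies:

**D.** For some $A\ge1$, every axis-parallel cube in $[0,1]^d$ of side $h\ge An^{-1/d}$, with or without its boundary, contains between $nh^d/A$ and $Anh^d$ design points.

Regular grids have this property. Let $\mathcal H_\alpha=\mathcal H_\alpha(H,L)$ be the Hölder class. Its members are bounded by $H$, their derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and their derivatives of order $\lceil\alpha\rceil-1$ are Hölder with constant $L$ and exponent $\alpha-\lceil\alpha\rceil+1$.

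Belitser [2], extending work of Belitser and Korostelev [3], treated $d=1$ under two further conditions:

**P3.** Each $f_k$ is Lipschitz with constant $L_\xi$.

**P4.** $f_1(0)=\dots=f_n(0)$.

He constructed pseudovalues with the expansion
$$Y_k=\theta(x_k)+\varepsilon_k+\mu_k+\nu_k. \tag{2}$$
Here $\varepsilon_k$ is a multiple of $\operatorname{sign}\xi_k$ (binomial noise), the $\mu_k$ are small martingale differences, and $E|\nu_k|$ is small after a burn-in period. The construction uses $\min\{\alpha,1\}$, but not the number of derivatives. Its purpose is that, for $\alpha>1/2$, ordinary kernel estimators applied to the $Y_k$ attain the minimax rate. Remark 7 of [2] anticipates that a multivariate version will need a relation between $\alpha$ and $d$.

The difficulty is to make one vector $Y$ serve many smoothers. For a single $\alpha$, the values of a minimax estimator would do. For several values of $\alpha$, no estimator is pointwise minimax simultaneously, by the results of Lepski [12] and Brown and Low [5].

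We prove in Section 3 that, under P1, P2 and D, one vector $Y$ gives the minimax rate for smooth isotropic kernels and all $\alpha>0$, in any dimension. Thus P3, P4 and the restriction $\alpha>1/2$ can all be removed if rates are the goal. Section 4 gives two limits. For directional smoothers on a grid with $1/2<\alpha<(d-1)/2$, no vector $Y\in\mathbb R^n$ gives the minimax squared risk in all directions. Also, without P4, the new result cannot be obtained by bounding $E|\nu_k|$ in (2).

Apart from [2], the closest results are those of Brown, Cai and Zhou [4] and Cai and Zhou [6]. They reduce (1) to Gaussian regression by taking medians over bins, for identically distributed noises whose density is at least Lipschitz at zero. Cox [8] used pseudo-data to linearize robust splines. Local polynomial median fits were studied by Chaudhuri [7], Lepski-type selection among local medians by Reiss, Rozenholc and Cuenod [15], and multiscale median transforms by Donoho and Yu [10]. We know of no earlier reduction that is free of logarithmic loss under P1 and P2 alone.

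## 2 Preliminary local estimators

Let $J$ be the largest integer with $2^{-J}\ge An^{-1/d}$; we assume $n\ge A^d$. For $0\le j\le J$, let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. We call these the *cells* of level $j$. A cell of level $j<J$ has $2^d$ children.

We identify a function with its vector of values at the design points. For a cell $Q$, let $n_Q$ be the number of design points in $Q$, and put
$$\|v\|_Q^2=\sum_{x_k\in Q}v_k^2.$$
Let $V_{Q,s}$ be the space of polynomials of degree at most $s$, restricted to these points. The letters $c,C$ denote positive constants that do not depend on $n$.

**Lemma 1** *There is a constant $B_s=B_s(d,A)$ such that, for every cell $Q$ and every $v\in V_{Q,s}$,*
$$\max_{x_k\in Q}|v_k|\le B_sn_Q^{-1/2}\|v\|_Q .$$

Define $\hat\theta_{Q,s}$ as the minimizer of $\sum_{x_k\in Q}|X_k-v_k|$ over all $v\in V_{Q,s}$ with $\max|v_k|\le B_sH$. If there are several minimizers, take the one of least norm.

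**Lemma 2** *There is a constant $\Gamma_s$, depending only on $s,d,A,H,\delta,p,M$, such that under P1, P2 and D*
$$E\exp\big(\|\hat\theta_{Q,s}-\theta\|_Q^2/\Gamma_s\big)\le2\exp\Big(\min_{v\in V_{Q,s}}\|v-\theta\|_Q^2\Big)$$
*for every cell $Q$ and every signal with $|\theta|\le H$.*

Both lemmas are of a standard kind, and we prove them in Section 5 for completeness. Enlarging the constants, we assume that $\Gamma_s$ increases to infinity with $s$.

## 3 Pseudovalues

Fix a degree $r\ge0$, and let $\Pi_Q$ be the least squares projection onto $V_{Q,r}$. Choose degrees $s_0\ge s_1\ge\dots\ge s_J\ge r$. For $Q\in\mathcal Q_j$, write $\hat\theta_Q=\hat\theta_{Q,s_j}$, and put
$$K_j=(2^{d+1}\Gamma_{s_j})^{1/2},\qquad T_j(v)=v\,\min\{1,K_j/\|v\|_Q\},\qquad T_j(0)=0.$$

The pseudovalues are computed in one pass from small cells to large ones. Start with $Y^{(J)}=\Pi_Q\hat\theta_Q$ on each $Q\in\mathcal Q_J$. For $j=J-1,\dots,0$, set
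$$Y^{(j)}=Y^{(j+1)}+c^{(j)},\qquad c^{(j)}=T_j\big(\Pi_Q(\hat\theta_Q-Y^{(j+1)})\big)\quad\text{on each }Q\in\mathcal Q_j. \tag{3}$$
Finally, put $Y=Y^{(0)}$.

On each cell, step (3) moves the least squares fit towards the median fit by a bounded distance. For constant fits and without truncation, the correction is the median of a cell minus the weighted average of the medians of its children. This is the kind of difference used in Quenouille's jackknife [14].

The truncation level balances two needs. On cells where the median fit is accurate, it is large enough to remove the errors inherited from smaller cells. On larger cells, where the fit may be badly biased, the corrections have geometrically decreasing amplitudes. We therefore never have to decide which cells are too large.

The first theorem compares $Y$ with the binomial observations $Z_k=\theta(x_k)+\operatorname{sign}\xi_k$. It needs no smoothness of the signal.

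**Theorem 1** *Assume P1, P2 and D, and take $s_j=r$ for all $j$. There is a constant $C=C(r,d,A,H,\delta,p,M)$ such that, for every signal with $|\theta|\le H$ and every cell $Q$,*
$$E\|\Pi_QY-\theta\|_Q^2\le C\,E\|\Pi_QZ-\theta\|_Q^2 .$$

To cover all smoothness levels at once, we let the degree of the median fits grow on large cells. Let $q_n$ be the largest integer $q\ge0$ with $\Gamma_{r+q}\le\Gamma_r+\log n$, so that $q_n\to\infty$. Take
$$r=\lfloor d/2\rfloor,\qquad s_j=r+\min\Big\{q_n,\Big\lfloor\frac{\log_2n}{j+1}\Big\rfloor\Big\}. \tag{4}$$
This choice involves neither $\alpha$ nor $L$.

By *kernel weights* we mean
$$w_k=\frac1{nh^d}W\Big(\frac{x_k-x}h\Big),\qquad x\in[0,1]^d,\quad n^{-1/d}\le h\le1,$$
where $W$ vanishes outside the unit ball. For $d=1$, we require the total variation of $W$ to be at most $C_W$. For $d\ge2$, we require its derivatives up to order $\lfloor d/2\rfloor+1$ to be continuous and bounded by $C_W$. The function $W$ may depend on $n,x,h$. Write
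$$\|\zeta\|_{\psi_2}=\inf\{t>0:Ee^{\zeta^2/t^2}\le2\}.$$

**Theorem 2** *Assume P1, P2 and D, and define $Y$ by (3) and (4). For all $\alpha,L,C_W>0$ there is a constant $C$ such that, for all large $n$,*
$$\Big\|\sum_kw_k\big(Y_k-\theta(x_k)\big)\Big\|_{\psi_2}\le C\Big((nh^d)^{-1/2}+n^{-\alpha/(2\alpha+d)}\Big), \tag{5}$$
*uniformly over $\theta\in\mathcal H_\alpha$, the noise densities and the kernel weights.*

Take $h=n^{-1/(2\alpha+d)}$ and kernel weights that reproduce polynomials of degree less than $\alpha$ at $x$. Local polynomial weights with a smooth weight function are an example. Taylor's formula gives $|\sum w_k\theta(x_k)-\theta(x)|\le Ch^\alpha$, and hence
$$\Big\|\sum_kw_kY_k-\theta(x)\Big\|_{\psi_2}\le Cn^{-\alpha/(2\alpha+d)} .$$
This is the optimal pointwise rate; see Stone [16]. In the terminology of [2], the estimator is robust minimax.

In dimension one, $Y_k$ can be made to depend only on $X_1,\dots,X_k$, as in [2]. It suffices to apply each correction with a delay. Put $c^{(J)}=Y^{(J)}$, $m_j=\lceil n2^{-j}\rceil$, and $c^{(j)}_k=0$ for $k\le0$.

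**Theorem 3** *In the setting of Theorem 2, let $d=1$ and $x_k=k/n$. Then*
$$Y_k^{\to}=\sum_{j=0}^Jc^{(j)}_{k-m_j}$$
*is a function of $X_1,\dots,X_k$, and (5) holds with $Y^\to$ in place of $Y$.*

**Remark 1** Theorem 3 holds at every $x\in[0,1]$, so no burn-in interval is excluded. The procedure is causal, but it stores past observations.

**Remark 2** Our bounds hold up to constant factors. Under P3 and P4, expansion (2) also identifies the leading stochastic term of the kernel estimator. We make no such claim.

The three theorems rest on the following lemma. Put
$$S_j=\sum_{i<j}K_i2^{-(j-i)d/2}.$$

**Lemma 3** *Assume P1, P2 and D. Suppose that numbers $b_Q$ are given for all cells of level at least $j_0$, and that for $Q\in\mathcal Q_j$*
$$b_Q\ge\min_{v\in V_{Q,s_j}}\|v-\theta\|_Q^2,\qquad b_Q\ge\sum_{Q'\text{ child of }Q}b_{Q'} .$$
*For $Q\in\mathcal Q_j$ with $j\ge j_0$, let $z_Q=\|\Pi_Q(Y^{(j)}-\theta)\|_Q$. Then*
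$$E\exp(z_Q^2/\Gamma_{s_j})\le3e^{b_Q},\qquad \|Y-Y^{(j)}\|_Q\le AB_rS_j .$$

## 4 Lower bounds

Binomial observations can be smoothed over windows of any shape. We show that pseudovalues cannot share this property under P1 and P2.

For a unit vector $e$, let $\mathcal H_\alpha^e$ consist of those $\theta\in\mathcal H_\alpha$ that are constant along lines parallel to $e$. Let the design be the grid $\{1/m,\dots,1\}^d$, with $n=m^d$. Let $\alpha>1/2$ and $x\in[1/4,3/4]^d$.

If $e$ is known, the squared risk $O(n^{-2\alpha/(2\alpha+d-1)})$ is attainable at $x$. To see this, take a cylinder centred at $x$, with axis parallel to $e$, length $1/4$ and radius $h=n^{-1/(2\alpha+d-1)}$. Fit a polynomial of degree $\lceil\alpha\rceil-1$ in the $d-1$ transversal coordinates. Since $mh\to\infty$, the proofs of Lemmas 1 and 2 apply to this cylinder and give the stated risk in model (1). For binomial observations, the least squares fit does the same and is linear.

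**Theorem 4** *Let the design be the grid, and let*
$$d\ge3,\qquad 1/2<\alpha<(d-1)/2,\qquad p<M,\qquad 2p\delta<1.$$
*There is $c>0$ with the following property for all large $n$. For every statistic $Y$ with values in $\mathbb R^n$, possibly randomized, and every family of deterministic vectors $w_{e,x}\in\mathbb R^n$,*
$$\sup_{e}\ \sup_{x\in[1/4,3/4]^d}\ \sup_{\theta\in\mathcal H^e_\alpha}\ \sup_{(f_k)}E\big(\langle w_{e,x},Y\rangle-\theta(x)\big)^2\ge c\Big(\frac{\log n}n\Big)^{2\alpha/(2\alpha+d-1)} .$$
*The last supremum is over densities satisfying P1 and P2.*

Here $Y$ may depend on $\alpha$, and no moment, locality or causality condition is imposed on it. The obstruction is geometric. There are about $h^{-2(d-1)}$ essentially different cylinders of radius $h$. In the stated range this is polynomially more than $n$, and $n$ numbers cannot carry the nonlinear correction that each cylinder requires.

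**Remark 3** We do not prove an upper bound matching Theorem 4. We also leave open directional smoothing in the plane and anisotropic smoothing along the coordinate axes.

The second bound concerns the form of (2). Let $Y_k$ be an integrable function of $X_1,\dots,X_k$, and put
$$\bar\nu_k=E[Y_k\mid X_1,\dots,X_{k-1}]-\theta(x_k).$$
In any expansion (2), $\bar\nu_k$ is the conditional expectation of $\nu_k$, so $E|\nu_k|\ge E|\bar\nu_k|$.

**Theorem 5** *Let $d=1$, $x_k=k/n$ and $0<\alpha<\alpha'$. Suppose that some density with median zero lies strictly between $p$ and $M$ on $[-\delta,\delta]$ and has Lipschitz constant less than $L_\xi$. For any indices $k=k_n$ and statistics $Y_k$ as above, let $R_n(\alpha)$ be the supremum of $E|\bar\nu_k|$ over $\theta\in\mathcal H_\alpha$ and densities satisfying P1–P3.*

*If $R_n(\alpha')=O(n^{-\alpha'/(2\alpha'+1)})$, then for some $c>0$ and all large $n$*
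$$R_n(\alpha)\ge c\,(\log n/n)^{\alpha/(2\alpha+1)} .$$

Thus P4 cannot simply be dropped from the adaptive expansion of [2], even for Lipschitz densities. Theorem 3 escapes this bound because its errors are controlled in sums and not term by term.

## 5 Proofs

**Proof of Lemma 1.** Let $Q$ have side $\ell$. By Markov's inequality for derivatives of polynomials, a polynomial $v$ of degree at most $s$ satisfies $|v|\ge\frac12\sup_Q|v|$ on an open subcube of side $\kappa\ell$, where $\kappa=\kappa(s,d)>0$.

If $\kappa\ell\ge An^{-1/d}$, this subcube contains at least $\kappa^dn_Q/A^2$ design points, which gives the claim. Otherwise $n_Q$ is bounded by a constant, and $\max|v_k|\le\|v\|_Q$ suffices. □

**Proof of Lemma 2.** Write $V=V_{Q,s}$, $D=\dim V$ and $\hat\theta=\hat\theta_{Q,s}$. All sums and norms are over $Q$. Let $v^*$ be the projection of $\theta$ onto $V$, and put $b=\|v^*-\theta\|^2$. Lemma 1 gives $\max|v_k^*|\le B_sH$, so $v^*$ is feasible.

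Put $\ell(v)=\sum(|X_k-v_k|-|\xi_k|)$. If $F_k$ is the distribution function of $\xi_k$, then
$$E(|\xi_k-t|-|\xi_k|)=\int_0^t(2F_k(u)-1)\,du .$$
Hence P1 and P2 give constants $c_1,c_2>0$ such that, for all feasible $v$,
$$c_1\|v-\theta\|^2\le E\ell(v)\le c_2\|v-\theta\|^2 .$$

Let $t>0$ satisfy $t^2\ge2c_2b/c_1$, and suppose that $\|\hat\theta-v^*\|\ge t$. By convexity, some feasible $v$ has $\|v-v^*\|=t$ and $\ell(v)\le\ell(v^*)$. At every feasible point at this distance, the function $E\ell$ exceeds $E\ell(v^*)$ by at least $c_1t^2-c_2b\ge c_1t^2/2$. Therefore
$$\Xi_t:=\sup_{v\in V,\ \|v-v^*\|\le t}\big|(\ell-E\ell)(v)-(\ell-E\ell)(v^*)\big|\ge c_1t^2/2 .$$

The maps $u\mapsto|X_k-v_k^*-u|-|X_k-v_k^*|$ are 1-Lipschitz and vanish at zero. Symmetrization and the contraction principle [11, Lemma 6.3 and Theorem 4.12] each cost a factor 2. They give
$$E\Phi(\Xi_t)\le E\Phi(4t\|\Pi_V\sigma\|)$$
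for every convex increasing $\Phi\ge0$. Here $\sigma$ is a vector of independent symmetric signs and $\Pi_V$ is the projection onto $V$. For a standard Gaussian vector $G$,
$$Ee^{\|\Pi_V\sigma\|^2/4}=Ee^{\langle\Pi_VG,\sigma\rangle/\sqrt2}\le Ee^{\|\Pi_VG\|^2/4}=2^{D/2}.$$
Taking $\Phi(y)=\exp(y^2/(64t^2))$, we obtain
$$P(\|\hat\theta-v^*\|\ge t)\le2^{D/2}e^{-c_1^2t^2/256}.$$

Consequently $\|\hat\theta-\theta\|^2\le(1+2c_2/c_1)b+U$, where $U\ge0$ and $P(U\ge y)\le2^{D/2}e^{-c_1^2y/256}$ for $y>0$. Choose $\Gamma_s\ge1+2c_2/c_1$ so large that this tail bound implies $Ee^{U/\Gamma_s}\le2$. □

**Proof of Lemma 3.** We first show that, for any vectors $a,t$, the vector $y=a+T_j(t-a)$ satisfies
$$\|y\|^2\le\max\{\|t\|^2,\ \|a\|^2-K_j^2\}. \tag{6}$$
If $\|t-a\|\le K_j$, then $y=t$. Otherwise $a=y+K_jv$ and $t=y-\rho v$ for a unit vector $v$ and some $\rho>0$. If $\langle y,v\rangle\ge0$, then $\|a\|^2\ge\|y\|^2+K_j^2$. If $\langle y,v\rangle<0$, then $\|t\|^2\ge\|y\|^2$. This proves (6).

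Let $Q\in\mathcal Q_j$ with $j<J$. Apply (6) to
$$a=\Pi_Q(Y^{(j+1)}-\theta),\qquad t=\Pi_Q(\hat\theta_Q-\theta).$$
By (3), $\|y\|_Q=z_Q$. The space $V_{Q,r}$ is contained in the orthogonal sum of the spaces $V_{Q',r}$ over the children $Q'$ of $Q$. Hence $\|a\|_Q^2\le\sum_{Q'}z_{Q'}^2$, and
$$z_Q^2\le\max\Big\{\|\hat\theta_Q-\theta\|_Q^2,\ \sum_{Q'}z_{Q'}^2-K_j^2\Big\}. \tag{7}$$
This resembles the recursion of Derrida and Retaux [9], and we control it by exponential moments.

For $j=J$, the first assertion follows from Lemma 2. Suppose that it holds at level $j+1$. Each $z_{Q'}$ depends only on the observations in $Q'$, so these variables are independent. Using (7), Lemma 2 and $\Gamma_{s_j}\ge\Gamma_{s_{j+1}}$, we get
$$Ee^{z_Q^2/\Gamma_{s_j}}\le2e^{b_Q}+e^{-2^{d+1}}\prod_{Q'}3e^{b_{Q'}}\le\big(2+(3e^{-2})^{2^d}\big)e^{b_Q}\le3e^{b_Q}.$$

For the second assertion, let $R\supset Q$ be the cell of level $i<j$. By Lemma 1,
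$$\max_{x_k\in R}|c_k^{(i)}|\le B_rK_in_R^{-1/2}. \tag{8}$$
Condition D then gives $\|c^{(i)}\|_Q\le AB_rK_i2^{-(j-i)d/2}$. Sum over $i<j$. □

**Proof of Theorem 1.** The numbers $b_Q=\|\Pi_Q\theta-\theta\|_Q^2$ satisfy both conditions of Lemma 3, and $S_j\le C$. Jensen's inequality gives $Ez_Q^2\le\Gamma_r(b_Q+\log3)$. Therefore
$$E\|\Pi_QY-\theta\|_Q^2=b_Q+E\|\Pi_Q(Y-\theta)\|_Q^2\le C(b_Q+1).$$
On the other hand, $E\|\Pi_QZ-\theta\|_Q^2=b_Q+\dim V_{Q,r}\ge b_Q+1$. □

**Proof of Theorem 2.** Let $j_0=\lceil(\log_2n)/(2\alpha+d)\rceil$. For large $n$ we have $j_0\le J$.

For $i\ge j_0/2$, the ratio $(\log_2n)/(i+1)$ is at most $2(2\alpha+d)$. For large $n$ the cap $q_n$ is therefore inactive at these levels, and $s_i$, $\Gamma_{s_i}$ and $K_i$ are bounded. For $i<j_0/2$ we have $K_i\le C\sqrt{\log n}$. Hence
$$S_j\le C+C\sqrt{\log n}\,2^{-j_0d/4}\le C,\qquad j\ge j_0. \tag{9}$$

For $i\ge j_0$, (4) gives $2^{-2i(s_i+1)}\le1/n$. On a cell of level $i$, Taylor's formula approximates $\theta$ by a polynomial of degree at most $s_i$, with error at most $C2^{-i\min\{\alpha,s_i+1\}}$. Lemma 3 thus applies with
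$$b_Q=Cn2^{-id}(2^{-2i\alpha}+n^{-1}),\qquad Q\in\mathcal Q_i,\quad i\ge j_0 .$$
These numbers are bounded. With (9), this shows that $\zeta_Q=\|\Pi_Q(Y-\theta)\|_Q$ satisfies
$$\|\zeta_Q\|_{\psi_2}\le C\quad\text{for all cells of level at least }j_0. \tag{10}$$
On cells of level $J$, both $n_Q$ and $\|Y^{(J)}\|_Q$ are bounded. Hence $\|Y-\theta\|_Q\le C$ on these cells.

Now put $j=\min\{J,\max\{j_0,\lceil\log_2(1/h)\rceil\}\}$. Then $h2^j\ge c$, and $(n2^{-jd})^{-1/2}$ is at most a constant times the right side of (5). Let $\Pi_i$ be the projection that acts as $\Pi_Q$ on each $Q\in\mathcal Q_i$. The ranges of these projections increase with $i$, so
$$w=\Pi_jw+\sum_{i=j}^{J-1}\Pi_{i+1}(w-\Pi_iw)+(w-\Pi_Jw).$$
Take the inner product with $Y-\theta$ and apply the Cauchy–Schwarz inequality on each cell. By (10) and the triangle inequality,
$$\|\langle w,Y-\theta\rangle\|_{\psi_2}\le C\sum_{Q\in\mathcal Q_j}\|w\|_Q+C\sum_{i=j}^J\sum_{Q\in\mathcal Q_i}\|w-\Pi_iw\|_Q . \tag{11}$$

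At level $i\ge j$, at most $C(h2^i)^d$ cells meet the support of the kernel. The first sum in (11) is therefore at most $C(n2^{-jd})^{-1/2}$. For $d\ge2$, Taylor's formula for $W$ gives
$$\sum_{Q\in\mathcal Q_i}\|w-\Pi_iw\|_Q\le C(n2^{-id})^{-1/2}(h2^i)^{-(r+1)}\le C(n2^{-jd})^{-1/2}\,2^{-(i-j)(r+1-d/2)} .$$
For $d=1$ the same bound holds with $r=0$, because the oscillations of $w$ over the cells sum to at most $C_W/(nh)$. Since $r+1>d/2$, the sum over $i$ is geometric, and (5) follows. □

**Proof of Theorem 3.** The value $c_k^{(i)}$ depends only on observations in the cell of level $i$ containing $x_k$. Their indices are at most $k+m_i$. This proves the first assertion.

Put $w_k=0$ for $k>n$. We have $\sum|w_k|\le C$ and $\sum|w_{k+1}-w_k|\le C/(nh)$. Hence
$$\sum_{k\ge1}|w_{k+m_i}-w_k|\le C\min\{1,m_i/(nh)\}.$$
By (8) and the boundedness of $Y^{(J)}$, we have $|c_k^{(i)}|\le CK_im_i^{-1/2}$ for all $i\le J$. Thus, for every realization of the data,
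$$|\langle w,Y^\to-Y\rangle|=\Big|\sum_i\sum_kc_k^{(i)}(w_{k+m_i}-w_k)\Big|\le C\sum_iK_im_i^{-1/2}\min\Big\{1,\frac{m_i}{nh}\Big\}.$$

Take $j$ as in the preceding proof, so that $m_j\le Cnh$. The terms with $i\ge j$ contribute at most $Cm_j^{-1/2}$. Those with $i<j$ contribute at most $CS_jm_j^{-1/2}$. Now apply (9) and Theorem 2. □

**Proof of Theorem 4.** We combine two known ideas. One is to cancel polynomial terms against a kink, as in Lepski, Nemirovski and Spokoiny [13]. The other is the dimension count for nearly orthogonal functions used by Barron [1].

*Step 1: the distributions.* Choose $p<a_1<a_2<M$ and $\delta'>\delta$ with $a_2\delta'<1/2$. Let the density $g$ equal $a_1$ on $[-\delta',0)$ and $a_2$ on $[0,\delta']$. Spread its remaining mass uniformly over each of the two adjacent unit intervals $I_-$ and $I_+$, so that its median is zero.

Put $\psi=(1_{I_+}-1_{I_-})/g$ on the support of $g$. For small $|t|$, the function $g_t=g(1+t\psi)$ is a density with median
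$$\mu(t)=\begin{cases}t/a_2,&t\ge0,\\ t/a_1,&t<0.\end{cases}$$
After centring at this median, it satisfies P1 and P2.

Fix a smooth $\phi:\mathbb R^{d-1}\to[0,1]$, supported in the unit ball, with $\phi(0)=1$. For small constants $\kappa,c_0>0$, set
$$h=(\kappa\log n/n)^{1/(2\alpha+d-1)},\qquad\Delta=c_0h^\alpha .$$
For $\tau=(y,v)\in[1/4,3/4]^{d-1}\times[0,1]^{d-1}$, define
$$\phi_\tau(z,t)=\phi\Big(\frac{z-y-(t-1/2)v}h\Big),\qquad(z,t)\in[0,1]^{d-1}\times[0,1].$$
This function is constant in the direction $e_\tau$ of $(v,1)$ and equals 1 at $x_\tau=(y,1/2)$.

For $l=-1,0,\dots,d-1$, let $P_{\tau,l}$ be the law under which the $X_k$ are independent with densities $g_{l\Delta\phi_\tau(x_k)}$. The corresponding signal is $\mu(l\Delta)\phi_\tau$, which belongs to $\mathcal H_\alpha^{e_\tau}$ if $c_0$ is small. The law $P_0=P_{\tau,0}$ does not depend on $\tau$ and has signal zero.

Put $\beta_l=(-1)^{l+1}\binom d{l+1}$ and $\gamma_i=\sum_l\beta_ll^i$. Then $\gamma_i=0$ for $0\le i<d$, and $|\gamma_i|\le2^dd^i$. Since $\mu(l\Delta)=l\Delta/a_2$ except at $l=-1$,
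$$\sum_l\beta_l\mu(l\Delta)=-\Delta(1/a_1-1/a_2). \tag{12}$$

*Step 2: near orthogonality.* Define
$$D_\tau=\sum_l\beta_l\frac{dP_{\tau,l}}{dP_0}=\sum_{S\subset\{1,\dots,n\}}\gamma_{|S|}\prod_{k\in S}\Delta\phi_\tau(x_k)\psi(X_k).$$
Products corresponding to different sets $S$ are orthogonal under $P_0$. With
$$\chi=\Delta^2E_0\psi^2(X_1)\sum_k\phi_\tau(x_k)\phi_{\tau'}(x_k),$$
it follows that
$$0\le E_0D_\tau D_{\tau'}\le\sum_{i\ge d}\gamma_i^2\frac{\chi^i}{i!}\le C\chi^de^{d^2\chi}. \tag{13}$$

Let $\rho=h+|v-v'|$. Since $\alpha>1/2$, we have $mh\to\infty$. The supports of $\phi_\tau$ and $\phi_{\tau'}$ meet in at most $Cmh/\rho$ of the layers $t=1/m,\dots,1$. Each layer contributes at most $C(mh)^{d-1}$ grid points. Therefore
$$\chi\le C\kappa(\log n)\,h/\rho .$$
Moreover, $\chi=0$ unless $y-y'$ lies within distance $2h$ of the segment $\{t(v-v'):|t|\le1/2\}$.

Let $\tau,\tau'$ be independent and uniformly distributed. Given $v,v'$, the last event has probability at most $Ch^{d-2}\rho$. By (13), the average of $(E_0D_\tau D_{\tau'})^2$ is at most
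$$Cn^{C\kappa}h^{d-1}\int_{\mathbb R^{d-1}}\Big(\frac h{h+|z|}\Big)^{2d-1}dz\le Cn^{C\kappa}h^{2(d-1)},$$
with constants independent of $\kappa$. Also, $(E_0D_\tau^2)^2\le Cn^{C\kappa}$ for every $\tau$.

Draw $N=\lceil h^{-2(d-1)}\rceil$ independent values of $\tau$. For some realization $\tau_1,\dots,\tau_N$, the matrix $\Sigma=(E_0D_{\tau_i}D_{\tau_j})_{i,j}$ satisfies
$$nN^{-2}\sum_{i,j}\Sigma_{ij}^2\le Cn^{1+C\kappa}h^{2(d-1)}\le1. \tag{14}$$
The last inequality holds for small $\kappa$ and large $n$, because $2(d-1)>2\alpha+d-1$.

*Step 3: the dimension count.* Let $\epsilon^2$ be the supremum in the theorem, which we may assume finite. Put
$$U_i=\langle w_{e_{\tau_i},x_{\tau_i}},Y\rangle,\qquad U=(U_i)_{i\le N},\qquad D=(D_{\tau_i})_{i\le N}.$$
Then $E_0U_i^2\le\epsilon^2$ and $|E_{\tau_i,l}U_i-\mu(l\Delta)|\le\epsilon$. By (12) and $\sum|\beta_l|=2^d$,
$$N^{-1}|E_0\langle U,D\rangle|\ge\Delta(1/a_1-1/a_2)-2^d\epsilon .$$

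The vector $U$ lies in a fixed subspace of $\mathbb R^N$ of dimension at most $n$. Let $\Pi$ be the orthogonal projection onto it. The Cauchy–Schwarz inequality for matrices and (14) give
$$E_0\|\Pi D\|^2=\operatorname{tr}(\Pi\Sigma)\le\Big(n\sum_{i,j}\Sigma_{ij}^2\Big)^{1/2}\le N .$$
Hence $|E_0\langle U,D\rangle|=|E_0\langle U,\Pi D\rangle|\le N\epsilon$. Combining the two estimates yields
$$(2^d+1)\epsilon\ge\Delta(1/a_1-1/a_2),$$
which is the assertion. □

**Proof of Theorem 5.** Start from the density in the hypothesis. Insert a short flat piece at zero, renormalize, and call the result $f$. Let $\tilde f(t)=\lambda f(\lambda t)$, with $\lambda>1$ close to 1. Both densities have median zero and still satisfy the strict inequalities. On some interval $[-\eta,\eta]$ they are constant, with values $a_1<a_2$ respectively.

Let $u$ be an odd Lipschitz function supported in $\{\eta/2\le|t|\le\eta\}$, with $\int_0^\infty u=1$. For small $t\ge0$, both $f+a_1tu$ and $\tilde f+a_2tu$ are densities with median $t$. After centring, they satisfy P1–P3.

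Put $h=(\kappa\log n/n)^{1/(2\alpha+1)}$ and $\Delta=c_0h^\alpha$. Let $\theta_1(x)=\Delta\phi((x-x_k)/h)$, where $\phi$ is a bump on $\mathbb R$ as in the preceding proof. For small $c_0$, $\theta_1\in\mathcal H_\alpha$.

Let $P_0$ and $P_1$ be the laws of $X_1,\dots,X_{k-1}$ when $X_i$ has density $f$ and $f+a_1\theta_1(x_i)u$, respectively. These laws are equivalent, and
$$E_0(dP_1/dP_0)^2\le e^{Cnh\Delta^2}\le n^{C\kappa}. \tag{15}$$

For a fixed past, let $I(g)$ be the integral of $Y_k$ with respect to the density $g$ of $X_k$. Define
$$N_0=|I(f)|+|I(\tilde f)|,\qquad N_1=|I(f+a_1\Delta u)-\Delta|+|I(\tilde f+a_2\Delta u)-\Delta| .$$
Each of the four terms is $|\bar\nu_k|$ in an admissible model, with signal $0$ or $\theta_1$. Thus $E_0N_0\le2R_n(\alpha')$ and $E_1N_1\le2R_n(\alpha)$. By linearity,
$$a_2\big(I(f+a_1\Delta u)-I(f)\big)=a_1\big(I(\tilde f+a_2\Delta u)-I(\tilde f)\big).$$
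Hence, almost surely, $N_0+N_1\ge2c_1\Delta$, where $2c_1=1-a_1/a_2$.

We finish with the change of measure familiar from [5, 12]. By (15), the Cauchy–Schwarz inequality and Markov's inequality,
$$P_1(N_0>c_1\Delta)^2\le n^{C\kappa}\,\frac{2R_n(\alpha')}{c_1\Delta}.$$
Since $\alpha'>\alpha$, the right side tends to zero if $\kappa$ is small enough. Therefore $2R_n(\alpha)\ge E_1N_1\ge c_1\Delta/2$ for large $n$. □
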